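# The Price of an Order of Accuracy: Computing Refined Mean Field Approximations of Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems of $n$ heterogeneous interacting objects, Allmeier and Gast proved that the mean field approximation has error $O(1/n)$, and that a refinement with about $n^2$ variables has error $O(1/n^2)$. The next refinement would use about $n^4$ variables. At this rate, each factor $1/n$ in the error costs a factor $n^2$, as it does for simulation. We ask what the true price is.

We consider pairwise interactions with bounded rates, a fixed time horizon and a fixed order $p\ge1$. We give a deterministic algorithm that computes the transient distribution of every object with error $O(n^{-(p+1)})$ in time $\tilde O(n^{\lceil p/2\rceil+2})$. As $p$ grows, its exponent is at most $p/3+o(p)$, so one order asymptotically costs at most a factor $n^{1/3}$. Error $O(1/n^3)$ is reached in matrix multiplication time, up to logarithms. If the rates have bounded rank, as in list-based caches and the two-choice model, every fixed order takes quasi-linear time. For general rates, the Exponential Time Hypothesis forces an exponent $\Omega(p/\log p)$, even for two-state epidemics. The exponent is $o(p)$ if and only if colorful subgraphs with $e$ edges can be counted with exponent $o(e)$.

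## 1 Introduction

A Markov model of $n$ distinct objects has exponentially many states, so it is usually evaluated by simulation or by a mean field approximation. Allmeier and Gast [1] justified the second route for fully heterogeneous systems. If $S_k(t)$ is the state of object $k$, $\phi$ the mean field solution and $v$ its refinement, they show that
$$\mathbb P(S_k(t)=s)=\phi_{k,s}(t)+v_{k,s}(t)+O(1/n^2).$$
In their cache experiments, this formula is both faster and more accurate than simulation once there are a few tens of objects.

Heterogeneity makes the refinement expensive. For identical objects, its cost does not depend on $n$. In [1], it is obtained from a covariance ODE with about $n^2$ variables, and the reported transient computation times out at $n=300$. The authors set the next correction aside, partly because it involves about $n^4$ variables. If each further order multiplied the cost by $n^2$, accuracy $\varepsilon$ would eventually cost about $\varepsilon^{-2}$, which is the Monte Carlo rate. This raises the following question.

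> *By how much must the running time grow to divide the error by another factor $n$?*

We study it for pairwise interactions with bounded rates, a deterministic initial state and a fixed horizon. Our main result is that the factor is asymptotically at most $n^{1/3}$. Accuracy $\varepsilon=n^{-(p+1)}$ is reached deterministically in time $\varepsilon^{-1/3-o(1)}$, where $o(1)$ tends to zero as the fixed order $p$ grows. For rates of bounded rank, which include both examples of [1], the factor is only polylogarithmic. The table omits constants and logarithms.

| Error | Variables in the ODEs of [1] | Independent simulation runs | Our time, general rates | Our time, bounded rank |
|---|---|---|---|---|
| $n^{-2}$ | $n^2$ | $n^4$ | $n^\omega$ | $n$ |
| $n^{-3}$ | $n^4$ (proposed) | $n^6$ | $n^\omega$ | $n$ |
| $n^{-5}$ | | $n^{10}$ | $n^4$ | $n$ |
| $n^{-(p+1)}$ | | $n^{2p+2}$ | $n^{p/3+o(p)}$ | $n$ |

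Here $\omega\le3$ is an exponent for matrix multiplication. The covariance ODE already involves matrix products, so the second correction costs no more than the first, up to logarithms.

The idea is to avoid storing the higher moments. The $p$-th correction is a sum over networks with $p$ independent cycles, whose nodes range over the objects. Such a network can be summed while keeping only about $p/3$ object indices at a time.

We also prove a converse. Accurate infection probabilities of a heterogeneous SI epidemic can be used to count subgraphs. Under the Exponential Time Hypothesis (ETH), our exponent is therefore optimal up to a factor $O(\log p)$.

**Roadmap.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results and Section 5 applies them. Section 6 contains the proofs, and Section 7 concludes. Two lemmas of numerical analysis are in the appendix.

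## 2 Related Work

**Refined mean field methods.** The first two corrections for homogeneous populations are due to Gast and Van Houdt [8] and to Gast, Bortolussi and Tribastone [7]. The heterogeneous version of the first is the subject of [1], the work closest to ours. Ying [19] studies second-order approximations of heterogeneous models in steady state.

Expansions to all orders are known for exchangeable systems [2, 10, 14]. The hierarchy of [10] uses functions of up to $p+1$ particles at order $p$. For distinct objects, these would be tables with $n^{p+1}$ entries. We need such an expansion as a tool, and prove it by iterating the comparison of generators used in [1]. Our contribution concerns the cost of reaching its accuracy.

**Diagrams and treewidth.** Writing a system size expansion with Feynman diagrams is a known idea [17]. So is evaluating a sum over a graph by a tree decomposition [4, 12]. Duft et al. [5] use treewidth in series expansions of long-range quantum models. Schmidhuber and Zlokapa [16] reduce graph sums to cores joined by paths, in polynomial-time algorithms for mean field models up to the glass transition. Our constant $1/3$ comes from the bound of Fomin and Høie [6] for cubic graphs. We know of no earlier use of these tools to bound the cost of an order of the refined mean field approximation.

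**Algorithms and hardness.** For all-to-all quantum dynamics at constant times, Lutz, Trivedi and Cirac [11, Theorem 4] give a deterministic algorithm running in time $n^{O(\log(1/\varepsilon))}$, with an exponent that depends on the horizon. Our exponents depend neither on the horizon nor on the number of states. Our lower bound rests on Marx's theorem [13], in the form given in [3]. The reduction uses a cancellation identity from network reliability, due to Satyanarayana and Prabhakar [15].

## 3 The Heterogeneous Population Model

### 3.1 Interaction Model

We use the model of [1] with at most two objects per interaction. There are $n$ objects with a finite state space $\mathcal S$, and $X_{k,s}(t)=\mathbf 1_{\{S_k(t)=s\}}$. Let $\mathcal X$ be the set of $n\times|\mathcal S|$ binary arrays with a single $1$ in each row. Let $K$ be its convex hull and $e_{k,s}$ the unit arrays.

The chain starts at a given $x\in\mathcal X$. A transition $\alpha$ adds $\Delta_\alpha$ to the current state $y$ at rate $\beta_\alpha(y)$. There are two kinds.

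* A *unilateral* transition $\alpha=(k,s,s')$ has
$$\Delta_\alpha=e_{k,s'}-e_{k,s},\qquad \beta_\alpha(y)=a_k(s,s')\,y_{k,s}.$$
* A *pairwise* transition $\alpha=(j,k,\theta)$, with $\theta=(s,u,s',u')$, has
$$\Delta_\alpha=e_{j,s'}-e_{j,s}+e_{k,u'}-e_{k,u},\qquad \beta_\alpha(y)=\tfrac1n\, b_{jk}(\theta)\,y_{j,s}\,y_{k,u}.$$

All coefficients $a$ and $b$ lie in $[0,\bar r]$. As in the examples of [1], we allow $j=k$, provided that no transition of positive rate leaves $\mathcal X$.

The model has *rank* $\rho$, with $1\le\rho\le n$, if for each $\theta$ we are given $n\times\rho$ matrices $U(\theta),W(\theta)$ with entries $O(1)$ such that
$$b_{jk}(\theta)=\big(U(\theta)W(\theta)^{\top}\big)_{jk}\qquad\text{for }j\ne k .$$

### 3.2 The Computational Problem

Fix $\mathcal S$, $\bar r$, a horizon $T$ and an integer $p\ge1$.

> **Problem $\mathrm P_p$.** Given the rates, $x\in\mathcal X$ and $t\le T$, compute every $\mathbb P(S_k(t)=s)$ with error $O(n^{-(p+1)})$.

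Inputs are rationals with $O(\log n)$ bits. Algorithms are deterministic and run on a RAM with words of $O(\log n)$ bits.

### 3.3 Main Notations

Constants may depend on $\mathcal S,\bar r,T,p$ and the bound on $U,W$, but not on $n$ or the instance. The symbol $\tilde O$ also hides a constant power of $\log n$. We let $\omega\in[2,3]$ be any number such that $n\times n$ matrices of $O(\log n)$-bit integers can be multiplied in time $\tilde O(n^\omega)$.

The *cycle rank* of a connected multigraph is its number of edges, minus its number of nodes, plus one. We write $w(p)$ for the largest treewidth of a connected graph of cycle rank at most $p$.

## 4 Main Results

### 4.1 Drift and Higher-Order Refinements

The drift is $f=\sum_\alpha\beta_\alpha\Delta_\alpha$, and $\phi_t$ denotes the flow of $\dot y=f(y)$. Let $\partial_\alpha$ be the derivative in direction $\Delta_\alpha$. The generator of the chain and its Taylor terms are
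$$Lg(y)=\sum_\alpha\beta_\alpha(y)\big(g(y+\Delta_\alpha)-g(y)\big),\qquad L_qg(y)=\frac1{q!}\sum_\alpha\beta_\alpha(y)\,\partial_\alpha^q g(y).$$
For a fixed pair $(k,s)$, set $v^{(0)}(t,y)=\phi_t(y)_{k,s}$ and
$$v^{(i)}(t,y)=\sum_{q=2}^{i+1}\int_0^t\big[L_q\,v^{(i-q+1)}(t-\tau,\cdot)\big](\phi_\tau(y))\,d\tau\qquad(i\ge1).\tag{1}$$
The term $v^{(1)}$ is the refinement of [1].

**Proposition 4.1.** *Uniformly in $k$, $s$, $x\in\mathcal X$ and $t\le T$,*
$$\mathbb P(S_k(t)=s)=\sum_{i=0}^p v^{(i)}(t,x)+O(n^{-(p+1)}).$$

### 4.2 The Cost for General Rates

**Theorem 4.2.** *For the model of Section 3 and every fixed $p\ge1$, Problem $\mathrm P_p$ can be solved in time $\tilde O(n^{w(p)+1})$, where*
$$w(p)\le\lceil p/2\rceil+1\qquad\text{and}\qquad w(p)\le p/3+o(p)\quad(p\to\infty).$$
*For $p\le2$, it can be solved in time $\tilde O(n^\omega)$.*

*Key ideas of the proof.* Unfolding (1) expresses $v^{(i)}$ through diagrams of cycle rank $i$, whose edges carry the linearized flow. Each interaction involves at most two objects, so each diagram is a sum over labelings of a graph of the same cycle rank. Up to nodes of degree at most two, that graph is a minor of a cubic graph with fewer than $2i$ nodes. The time integrals are analytic and cost only logarithmic factors. See Sections 6.3 and 6.4.

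In comparison, averaging independent runs requires of order $n^{2p+2}$ runs when the probability is bounded away from $0$ and $1$.

### 4.3 The Cost for Rates of Low Rank

**Theorem 4.3.** *For models of rank $\rho$ and every fixed $p\ge1$, Problem $\mathrm P_p$ can be solved in time $\tilde O(n\rho^{7p})$. In particular, the time is $\tilde O(n)$ when $\rho$ is bounded.*

*Key ideas of the proof.* To any inverse polynomial precision, the linearized flow is a block diagonal matrix plus a matrix of rank $O(\rho\log n)$. Every network then splits into sums over a single object. See Section 6.5.

### 4.4 A Lower Bound

In the *SI epidemic*, an infected object $j$ infects a susceptible object $k$ at rate $b_{jk}/n$, and nobody recovers. We take $b_{jk}\in[0,1]$, one initially infected object and $t=1$.

Let $H$ be a fixed graph, and let $G$ be a graph with $N$ vertices, partitioned into classes $V_h$ indexed by the nodes of $H$. A *colorful copy* of $H$ is a choice of one vertex in each class such that adjacent nodes of $H$ receive adjacent vertices.

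**Theorem 4.4.** *Let $H$ be a fixed graph with $e\ge1$ edges, and let $\gamma\ge2$. Suppose that the infection probability of a given object in the SI epidemic can be computed with error $O(n^{-(6e+3)})$ in time $O(n^\gamma)$. Then colorful copies of $H$ can be counted in time $O(N^\gamma)$.*

*Consequently, under ETH there is $c>0$ such that, for all large $p$, Problem $\mathrm P_p$ cannot be solved in time $O(n^{cp/\log p})$, even for SI epidemics.*

*Key ideas of the proof.* We encode $G$ in a layered contact network. The leading Taylor coefficient of an alternating sum of infection probabilities is then proportional to the number of copies. See Section 6.6.

The remaining logarithmic gap is the one known for subgraph problems. Let $\gamma(p)$ be the infimum of the exponents $\gamma\ge2$ for which $\mathrm P_p$ can be solved in time $O(n^\gamma)$ for every fixed $\mathcal S,\bar r,T$. Define $\kappa(e)\ge2$ in the same way for counting colorful copies of fixed graphs with at most $e$ edges.

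**Corollary 4.5.** *For $e,p\ge1$,*
$$\kappa(e)\le\gamma(6e+2)\qquad\text{and}\qquad\gamma(p)\le\kappa(7p)+1 .$$
*Hence $\gamma(p)=o(p)$ if and only if $\kappa(e)=o(e)$.*

Marx conjectured that, under ETH, the exponent for colorful copies is linear in the treewidth [3, Conjecture 1.7]. Cubic expanders have linear treewidth, so this conjecture and ETH would give $\gamma(p)=\Theta(p)$.

## 5 Applications

**The RANDOM($\mathbf m$) cache [1, 9].** A requested object $j$ in list $s$ is exchanged with a uniformly chosen object of list $s+1$. Thus
$$b_{jk}(s,s+1,s+1,s)=n\lambda_j/m_{s+1},$$
which has rank one. Assume, as in [1], a fixed number of lists, bounded request rates $\lambda_j$, and list sizes $m_s$ of order $n$. Theorem 4.3 gives all transient list probabilities in time $\tilde O(n)$, with error any fixed inverse power of $n$. In particular, the refinement of [1] can be computed without its covariance matrix.

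**The two-choice model [1].** Service completions are unilateral. With arrival rate $\lambda$ per server, and $s$ below the buffer size,
$$b_{jk}(s,u,s+1,u)=\lambda\big(2\cdot\mathbf 1_{\{u>s\}}+\mathbf 1_{\{u=s\}}\big).$$
This also has rank one. The same conclusion holds for a fixed buffer size and bounded arrival and service rates.

**Epidemics.** If $b_{jk}$ is a bounded infectivity of $j$ times a bounded susceptibility of $k$, every fixed order takes time $\tilde O(n)$. For arbitrary bounded contact matrices, ETH rules out any exponent that works for all orders.

## 6 Proofs

### 6.1 Notation

For a complex array $y$, let $y_k\in\mathbb C^{\mathcal S}$ be the block of object $k$. Set
$$|y|=\frac1n\sum_{k,s}|y_{k,s}|,\qquad \Omega_\delta=\{y:\ |y-y'|<\delta\text{ for some }y'\in K\}\quad(0<\delta\le1).$$
Then $|\Delta_\alpha|\le4/n$. On $\Omega_1$ we have $|y|<2$ and $\sum_\alpha|\beta_\alpha(y)|=O(n)$.

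The drift has the form $f(y)_k=A_k(y)y_k$. The matrix $A_k$ is affine in $y$, is bounded on $\Omega_1$, and satisfies $\|A_k(y)-A_k(y')\|=O(|y-y'|)$. For $y\in K$ it is a transposed rate matrix, so the flow preserves $K$.

These bounds show that $f$ is Lipschitz on $\Omega_1$ for $|\cdot|$, with a constant $C$ independent of $n$. By Grönwall's lemma, $\phi_\tau$ maps $\Omega_{\delta e^{-CT}}$ holomorphically into $\Omega_\delta$ for $\tau\le T$. On that set,
$$\phi_\tau(y)_k=M_k(\tau,y)\,y_k,\tag{2}$$
where $M_k$ solves $\dot M_k=A_k(\phi_\tau(y))M_k$ with $M_k(0,y)=I$. In particular, $M_k$ is bounded and holomorphic in $y$.

The linearized flow $J(\tau',\tau)=J(\tau',\tau;y)$ is defined by
$$\partial_{\tau'}J(\tau',\tau)=Df(\phi_{\tau'}(y))\,J(\tau',\tau),\qquad J(\tau,\tau)=I .$$
The letters $\mu,\nu$ denote object-state pairs.

### 6.2 Proof of Proposition 4.1 (Comparison of the Generators)

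Fix $k$. We say that $g$ has *order $i$* if, on some $\Omega_\delta$,
$$g(y)=h(y)\cdot y_k,\qquad h\text{ holomorphic},\qquad \sup_{\Omega_\delta}\|h\|=O(n^{-i}).$$
The radius $\delta$ and the constant must be uniform in $n$, the instance, $k$, and any time parameters in $[0,T]$.

**Lemma 6.1.** *Let $g$ have order $i$, and let $q\ge2$ be fixed. Then:*

1. *$g\circ\phi_\tau$ has order $i$;*
2. *$L_qg$ has order $i+q-1$;*
3. *$(L-L_1-\dots-L_{q-1})g=O(n^{-(i+q-1)})$ uniformly on $\mathcal X$.*

*Proof.* The first claim follows from (2).

If $y\in\Omega_{\delta/2}$ and $|z|\le\delta n/8$, then $y+z\Delta_\alpha\in\Omega_\delta$. Cauchy's estimate gives $\partial_\alpha^rh=O(n^{-i-r})$ on $\Omega_{\delta/2}$ for each fixed $r$. By the Leibniz rule,
$$\partial_\alpha^qg=\partial_\alpha^qh\cdot y_k+q\,\partial_\alpha^{q-1}h\cdot(\Delta_\alpha)_k .\tag{3}$$
Multiply by $\beta_\alpha$ and sum over $\alpha$. The first term has order $i+q-1$, because $\sum_\alpha|\beta_\alpha|=O(n)$.

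The second term vanishes unless $\alpha$ involves $k$. For such $\alpha$ we can write $\beta_\alpha(y)=y_{k,s(\alpha)}\tilde\beta_\alpha(y)$, and the sum of $|\tilde\beta_\alpha|$ over these transitions is $O(1)$ on $\Omega_1$. So this term also has order $i+q-1$, which proves the second claim.

For the third, let $y\in\mathcal X$ and $\beta_\alpha(y)>0$. The segment from $y$ to $y+\Delta_\alpha$ lies in $K$. By (3), the Taylor remainder of order $q$ is $O(n^{-i-q+1})$ if $\alpha$ involves $k$, and $O(n^{-i-q})$ otherwise. These two groups have total rates $O(1)$ and $O(n)$, respectively. ∎

By (1) and induction, $v^{(i)}(t,\cdot)$ has order $i$. Since $\partial_t(g\circ\phi_t)=L_1(g\circ\phi_t)$, equation (1) gives
$$\partial_tv^{(i)}=\sum_{q=1}^{i+1}L_qv^{(i-q+1)} .$$
Let $u=\sum_{i\le p}v^{(i)}$, so that $u(0,y)=y_{k,s}$. Regrouping terms and applying the third claim with $q=p-i+2$ gives, on $\mathcal X$,
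$$(L-\partial_t)u=\sum_{i=0}^p\Big(L-\sum_{q=1}^{p-i+1}L_q\Big)v^{(i)}=O(n^{-(p+1)}).$$
Dynkin's formula now yields
$$\mathbb E\,X_{k,s}(t)-u(t,x)=\int_0^t\mathbb E\big[((L-\partial_t)u)(t-\tau,X(\tau))\big]\,d\tau=O(n^{-(p+1)}).\qquad∎$$

### 6.3 From Refinements to Networks

For $q\ge1$ and $d\ge0$, define the tensors
$$Q^{q,d}_{\mu_1\dots\mu_q;\,\nu_1\dots\nu_d}(y)=\sum_\alpha(\Delta_\alpha)_{\mu_1}\cdots(\Delta_\alpha)_{\mu_q}\;\partial_{\nu_1}\cdots\partial_{\nu_d}\beta_\alpha(y).$$
Thus $Q^{1,2}=D^2f$, and $Q^{2,0}$ is the matrix $Q$ of [1].

A *diagram* is a connected directed multigraph with inner vertices $1,\dots,V$ and a root $V+1$. Edges point from smaller to larger labels. The root has degree one, and every inner vertex has an outgoing edge. Its *value* at $(t,y)$ is defined as follows.

1. Take times $0\le t_1\le\dots\le t_V\le t_{V+1}=t$.
2. Put an object-state index on each end of each edge, with $(k,s)$ at the root.
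3. Give an edge $a\to a'$, with tail index $\mu$ and head index $\nu$, the weight $J(t_{a'},t_a)_{\nu\mu}$.
4. Give an inner vertex $a$, with $q$ outgoing and $d$ incoming edges, the corresponding entry of $Q^{q,d}(\phi_{t_a}(y))$.
5. Multiply the weights, sum over the indices and integrate over the times.

For example, $v^{(1)}$ is half the value of the diagram $1\rightrightarrows2\to3$.

**Lemma 6.2.** *For $i\ge1$, $v^{(i)}$ is a finite rational combination of values of diagrams with cycle rank $i$ and at most $3i$ inner vertices. The combination depends only on $i$.*

*Proof.* Temporarily allow *sources*. These are vertices at time $0$, of weight one, with a single outgoing edge whose tail index is free. We have
$$\partial_\nu\phi_\tau(y)=J(\tau,0)e_\nu .$$
So the first derivative of $v^{(0)}$ is a source joined to the root, which has cycle rank zero.

Now differentiate a diagram with respect to $y_\nu$. By the product rule, the derivative falls on one vertex or one edge.

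* On a vertex, it replaces $Q^{q,d}$ by $Q^{q,d+1}$ and joins a new source to that vertex.
* On an edge, variation of constants gives
$$\partial_\nu J(\tau',\tau)=\int_\tau^{\tau'}J(\tau',\sigma)\,D^2f(\phi_\sigma(y))\big[J(\sigma,\tau)\,\cdot\,,\ J(\sigma,0)e_\nu\big]\,d\sigma .$$
This subdivides the edge by a new inner vertex and joins a new source to it. We split the integral according to the position of $\sigma$ among the existing times.

Each derivative thus adds one source and at most one inner vertex. It preserves connectedness and cycle rank.

The operator $L_q$ takes $q$ derivatives and contracts their indices with $Q^{q,0}(y)/q!$. This merges the $q$ sources into one vertex at time $0$, and raises the cycle rank by $q-1$.

In (1), we then replace $(t,y)$ by $(t-\tau,\phi_\tau(y))$. By the flow property, this shifts all times by $\tau$. Integrating over $\tau$ turns the merged vertex into the first inner vertex.

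By induction, the term $q$ of (1) consists of diagrams of cycle rank $(i-q+1)+(q-1)=i$. They have at most $3(i-q+1)+q+1\le3i$ inner vertices, since $q\ge2$. ∎

A *network* is a connected loopless multigraph $H$ with a root $o$, a vector $m_a\in\mathbb R^n$ on each node $a$, and an $n\times n$ matrix $M_\epsilon$ on each oriented edge $\epsilon=(a,a')$. Its value is the vector
$$Z_H(k)=\sum_{\substack{\ell:V(H)\to[n]\\ \ell(o)=k}}\ \prod_a m_a(\ell(a))\prod_{\epsilon=(a,a')}M_\epsilon(\ell(a),\ell(a')).\tag{4}$$

**Lemma 6.3.** *Fix $s$ and the times. As a function of $k$, the integrand of a diagram of Lemma 6.2 is a signed sum of $O(1)$ network values. Each network has cycle rank $i$, at most $6i+1$ nodes and at most $7i$ edges. Its vectors are products of unilateral rates and entries of $\phi$. Each of its matrices is either $b(\theta)/n$, or the $n\times n$ submatrix of some $J(t_{a'},t_a)$ obtained by fixing two states.*

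*Proof.* Expand each vertex tensor as a sum over $\alpha$. At each vertex, fix the kind of transition and its states. Expand each $\Delta_\alpha$ into at most four signed unit arrays, and each derivative of $\beta_\alpha$ by the product rule. There are $O(1)$ such choices.

After these choices, every edge end has a fixed state. Its object is a specified one of the one or two objects of $\alpha$. Only the sums over those objects remain.

Represent the root and each unilateral vertex by one node. Represent each pairwise vertex by two nodes, joined by an edge carrying $b(\theta)/n$. Attach each original edge end to its specified node. The remaining sum has the form (4).

Splitting a vertex adds one node and one edge and keeps the graph connected, so the cycle rank is still $i$. There are at most $6i+1$ nodes, and hence at most $7i$ edges. ∎

### 6.4 Proof of Theorem 4.2 (General Rates)

We use the following theorem of Fomin and Høie [6]. *For every $\eta>0$ and all sufficiently large $N$, every graph with $N$ vertices and maximum degree three has pathwidth, and hence treewidth, at most $(1/6+\eta)N$.*

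**Lemma 6.4.** *We have $w(p)\le\lceil p/2\rceil+1$ and $w(p)\le p/3+o(p)$.*

*Proof.* Trees give $w(0)=1$. Let $p\ge1$, and let $H$ have cycle rank at most $p$. Repeatedly merge parallel edges and contract a node of degree one or two into a neighbor. These steps do not increase the cycle rank, and the resulting graph $H'$ satisfies
$$\operatorname{tw}(H)\le\max(2,\operatorname{tw}(H')).$$
If $H'$ is a single node, we are done. Otherwise it has minimum degree at least three.

Delete a node of $H'$ that is not a cut node, such as a leaf of a spanning tree. The graph stays connected and its cycle rank drops by at least two. So $p\ge2$ and $\operatorname{tw}(H')\le w(p-2)+1$. The first bound follows by induction.

For the second, replace each node of $H'$ of degree $d>3$ by a path of $d-2$ nodes of degree three. This gives a connected cubic graph with the same cycle rank, of which $H'$ is a minor. A connected cubic graph with $N$ nodes has cycle rank $N/2+1$, so $N\le2(p-1)$. The theorem of Fomin and Høie applies. ∎

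**Removing the time integrals.** By Proposition 4.1, it suffices to compute $v^{(0)},\dots,v^{(p)}$ within $O(n^{-(p+1)})$. Lemma A.1 gives $v^{(0)}$.

By the same lemma, all weights in Lemma 6.3 are bounded and holomorphic in the times, on a fixed neighborhood of $[0,T]$. Each network value is therefore holomorphic and $O(n^{6p})$ there. Lemma A.2 replaces each time integral by a sum over $O(\log^{3p}n)$ points.

At each point, Lemma A.1 gives all weights within $n^{-7p-1}$ in time $\tilde O(n^\omega)$. This changes (4) by $O(n^{-(p+1)})$. It remains to evaluate polylogarithmically many networks of cycle rank at most $p$, with weights of $O(\log n)$ bits.

**Evaluating a network.** Root an optimal tree decomposition of $H$ at a bag containing $o$. Working from the leaves, we can sum out all nodes other than $o$ one at a time, so that the factors containing the current node involve at most $w(p)$ other nodes. Each step takes $O(n^{w(p)+1})$ operations on numbers of $O(\log n)$ bits. The result is the whole vector $Z_H$. Since $w(p)\ge2$, this bound also covers the computation of the weights.

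If $p\le2$, then $w(p)=2$. After entrywise multiplication of parallel factors, the most expensive step has the form
$$M(j,j')=\sum_{l}M_1(j,l)\,m(l)\,M_2(l,j').$$
This is a matrix product, so the total time is $\tilde O(n^\omega)$. ∎

### 6.5 Proof of Theorem 4.3 (Low Rank)

Each $b(\theta)$ equals $U(\theta)W(\theta)^\top$ plus a diagonal matrix with entries $O(\rho)$. Hence
$$f(y)_k=F_k(y_k,\Pi y),$$
where $F_k$ is a polynomial and $\Pi y$ lists the $O(\rho)$ averages $\frac1n\sum_jU_{jl}(\theta)y_{j,s}$ and $\frac1n\sum_jW_{jl}(\theta)y_{j,s}$. By the chain rule,
$$Df(\phi_\sigma(x))=E(\sigma)+P(\sigma)\Pi .$$
Here $E$ is block diagonal with one block per object, and $P$ has $O(\rho)$ columns.

Both matrices are holomorphic, with bounded entries, on the neighborhood of Lemma A.1. For $E$, this holds because the off-diagonal entries of $UW^\top$ are bounded by $\bar r$, while the diagonal terms contribute $O(\rho/n)$.

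Let $J_0$ be the block diagonal propagator generated by $E$. Differentiating $J(\tau',\sigma)J_0(\sigma,\tau)$ in $\sigma$ and integrating gives
$$J(\tau',\tau)=J_0(\tau',\tau)+\int_\tau^{\tau'}\big[J(\tau',\sigma)P(\sigma)\big]\big[\Pi J_0(\sigma,\tau)\big]\,d\sigma .$$
The integrand has rank $O(\rho)$. By Lemma A.2, $O(\log n)$ quadrature points give any inverse polynomial precision.

At each point, the first bracket consists of $O(\rho)$ solutions of the linearized equation. Lemma A.1 computes them in total time $\tilde O(n\rho^2)$. Its Taylor method, applied to each block of $E$, gives $J_0$ and the second bracket in time $\tilde O(n\rho)$.

Thus, to the precision required in Section 6.4, every edge matrix is an explicit diagonal matrix plus $R=O(\rho\log n)$ explicit matrices of rank one. Expand (4) by choosing one summand on each edge. There are at most $(R+1)^{7p}$ terms.

In each term, a diagonal edge forces its two labels to be equal. An edge of rank one splits into two node weights. The term therefore factorizes over the connected components formed by the diagonal edges. Each component without the root is a single sum over $[n]$, and the root component is a vector indexed by $k$.

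Each term costs $O(n)$ operations, so the total time is $\tilde O(n\rho^{7p})$. ∎

### 6.6 Proof of Theorem 4.4 (Lower Bound)

Isolated nodes of $H$ only multiply the count by class sizes, so assume there are none. Let $Z$ be the number of colorful copies of $H$ in $G$.

**The contact network.** Number the half-edges of $H$ from $1$ to $2e$, so that those at the same node are consecutive. Let $h(i)$ be the node of half-edge $i$. Define a directed multigraph $\mathcal D$ on $\{0,\dots,2e+1\}$ with:

* the *path arcs* $i\to i+1$, for $0\le i\le2e$;
* a *chord* $i\to i'$ for each edge of $H$ with half-edges $i<i'$.

There are $m=3e+1$ arcs. Each inner node has either one incoming and two outgoing arcs, or two incoming arcs and one outgoing arc.

The objects form layers. Layer $0$ is the initially infected source, layer $2e+1$ is the target, and each other layer $i$ is a copy of $V_{h(i)}$. Add isolated objects so that $n=2eN+2$. Each arc of $\mathcal D$ defines a *type* of links between its two layers.

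* A path arc between half-edges at the same node links the two copies of each vertex.
* Any other path arc links all pairs.
* A chord links the pairs that are adjacent in $G$.

Choices of one object per layer for which all $m$ links exist correspond bijectively to colorful copies of $H$.

For a set $F$ of types, let each link whose type is in $F$ transmit at rate $z/n$. Let $P_F(z)$ be the probability that the target is infected at time $1$, and put
$$\Psi(z)=\sum_F(-1)^{m-|F|}P_F(z).$$

**The leading coefficient.** Let $c_H>0$ be the volume of the assignments of times in $[0,1]$ to the arcs that increase along all directed paths of $\mathcal D$. This is a rational constant. We claim that, for fixed $n$ and $z\to0$,
$$\Psi(z)=(-1)^e\,c_H\,Z\,(z/n)^m+O(z^{m+1}).\tag{5}$$

Put independent Poisson marks of rate $z/n$ on all links during $[0,1]$. The target becomes infected exactly when marks with increasing times form a path to it from the source. Therefore $\Psi(z)=\mathbb E\,Y$, where
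$$Y=\sum_F(-1)^{m-|F|}\,\mathbf 1\{\text{the marks with types in }F\text{ contain such a path}\}.$$
If some type has no mark, adding or removing it from $F$ shows that $Y=0$. The probability of more than $m$ marks is $O(z^{m+1})$. So only configurations with exactly one mark per type matter.

By the same cancellation, $Y=0$ unless each of these marks lies on an increasing path from source to target. Suppose that they all do.

At an inner node with one incoming arc, the paths through both outgoing marks must use the incoming mark. The three links thus meet at one object, and the incoming mark is the earliest. The case of one outgoing arc is symmetric. Hence the links form a colorful copy, and the times increase along every directed path of $\mathcal D$.

For any such configuration,
$$Y=(-1)^m\sum_F(-1)^{|F|}\,\mathbf 1\{2e+1\text{ is reachable from }0\text{ using }F\}.$$
We evaluate this sum, which is a case of the identity of [15]. If some inner node is unreachable, take the smallest such node $i$, and add or remove the path arc $i\to i+1$. This involution preserves the reachable set and reverses the sign.

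The surviving sets $F$ make every node reachable. Since $\mathcal D$ is acyclic, this means that each of the nodes $1,\dots,2e+1$ has an incoming arc in $F$. The sum factorizes over these nodes, and each contributes $-1$. Thus $Y=(-1)^{m+2e+1}=(-1)^e$. Summing over links and integrating over times proves (5).

**Extracting the coefficient.** We need derivative bounds that are uniform in $n$. By rescaling time, $P_F(z)$ is the infection probability at time $z$ for coefficients $b_{jk}\in\{0,1,2\}$. The value $2$ can occur when a chord is parallel to a path arc.

Let $\chi_A$ be the indicator that all objects of $A$ are susceptible. The generator satisfies
$$L\chi_A=\sum_{k\in A}\sum_{j\notin A}\frac{b_{jk}}n\big(\chi_{A\cup\{j\}}-\chi_A\big).$$
The absolute values of the coefficients sum to at most $4|A|$, and the sets grow by at most one element. Starting from a singleton, we get $\|L^r\chi_{\{k\}}\|_\infty\le4^rr!$. Hence $|P_F^{(r)}(z)|\le4^rr!$ for all $z\ge0$ and $r\ge1$.

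On $[0,2m/n]$, the function $\Psi$ is therefore within $O(n^{-2m-1})$ of its Taylor polynomial of degree $2m$. By Lagrange interpolation, there are rational constants $c_0,\dots,c_{2m}$ such that every polynomial $g$ of degree at most $2m$ has $z^m$-coefficient $n^m\sum_lc_l\,g(l/n)$. Together with (5), this gives
$$Z=\frac{(-1)^en^{2m}}{c_H}\sum_{l=0}^{2m}c_l\,\Psi(l/n)+O(1/n).$$
Errors of size $O(n^{-2m-1})=O(n^{-(6e+3)})$ in the values $P_F(l/n)$ change the right side by $O(1/n)$.

For large $n$, all infection coefficients are at most $4m/n\le1$, and rounding recovers $Z$. Small instances are solved by enumeration. The reduction makes $(2m+1)2^m=O(1)$ calls and uses $O(N^2)$ further time. This proves the first assertion.

**The consequence under ETH.** We use Marx's theorem [13], as stated in [3, Theorem 1.1]. *Under ETH, there are $c'>0$ and graphs $H_r$, with $r$ vertices and maximum degree three, such that a colorful copy of $H_r$ cannot be detected in time $O(N^{c'r/\log r})$.*

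Take $r=\lfloor(p-2)/9\rfloor$. Then $H_r$ has $e\le3r/2$ edges, so $6e+3\le p+1$. The second assertion follows from the first. ∎

### 6.7 Proof of Corollary 4.5

The first inequality is Theorem 4.4. For the second, Section 6.4 reduces $\mathrm P_p$, in time $\tilde O(n^3)$, to polylogarithmically many networks with at most $7p$ edges.

Absorb the node weights into the edges, merge parallel edges, and scale the entries to integers of $O(\log n)$ bits. Splitting by sign and binary digit writes each matrix as a linear combination of $O(\log n)$ binary matrices. By multilinearity, it suffices to evaluate polylogarithmically many binary networks.

For each $k$, such a value counts colorful copies in a graph with $O(n)$ vertices. The root class is $\{k\}$, and every other class is a copy of $[n]$. Repeating over all $k$ gives $\gamma(p)\le\kappa(7p)+1$. ∎

## 7 Conclusion

For bounded pairwise interactions over a fixed horizon, one more order of accuracy asymptotically costs at most a factor $n^{1/3}$, against $n^2$ for plain simulation. For rates of bounded rank it costs only logarithmic factors. For general rates, the exponent grows like that of counting subgraphs, up to a constant rescaling of the order.

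These results are asymptotic in $n$ for fixed $p$. The constants and the powers of $\log n$ grow with $p$, and we have not implemented the algorithms. We do not prove that $1/3$ is optimal, and we do not treat the steady state or interactions among more than two objects.

## A Technical Lemmas

Throughout this appendix, $c>0$ is an arbitrary fixed constant.

### A.1 Computing the Flow and Its Linearization

**Lemma A.1.** *There is $\delta>0$ such that, for every $x\in K$, the functions $\phi_\tau(x)$ and $J(\tau',\tau;x)$ extend holomorphically, with entries $O(1)$, to times in*
$$\mathcal T=\{z\in\mathbb C:\operatorname{dist}(z,[0,T])<\delta\}.$$
*For $0\le\tau\le\tau'\le T$, the following can be computed with entrywise error $n^{-c}$:*

1. *$\phi_\tau(x)$, and $J(\tau',\tau)y$ for a given $y$ with bounded entries, in time $\tilde O(n^2)$, or $\tilde O(n\rho)$ in rank $\rho$;*
2. *the matrix $J(\tau',\tau)$, in time $\tilde O(n^\omega)$.*

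*Proof.* Use the maximum norm and the operator norms it induces. Write $f(y)=Ay+B(y,y)$, where $A$ is linear, $B$ is bilinear and both have norm $O(1)$. The Taylor coefficients $c_r$ of a solution, and $Y_r$ of a linearized solution, satisfy
$$(r+1)c_{r+1}=Ac_r+\sum_{l=0}^rB(c_l,c_{r-l}),$$
$$(r+1)Y_{r+1}=AY_r+\sum_{l=0}^r\big(B(c_l,Y_{r-l})+B(Y_{r-l},c_l)\big).$$
Put $\Lambda=1+\|A\|+2\|B\|$. If $\|c_0\|\le2$, induction gives $\|c_r\|\le2\Lambda^r$.

Take $\delta=1/(2\Lambda)$. The series at the points of $[0,T]$ agree on overlaps, and extend $\phi$ to $\mathcal T$ with norm at most $4$. The matrix $J$ solves a linear equation with bounded holomorphic coefficients on the bounded convex set $\mathcal T$. It is therefore holomorphic on $\mathcal T^2$, with bounded operator norm.

For the computation, use $O(1)$ time steps of length at most $\delta/2$, and keep $M=O(\log n)$ Taylor terms per step. By Cauchy's estimate, the truncation error per step is $O(2^{-M})$. The exact flow and its linearization are Lipschitz in the initial point near $K$. So these errors grow only by a constant factor.

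Induction in the two recurrences shows that sufficiently small rounding errors $\eta$ alter the first $M$ coefficients by at most $n^{O(1)}C^M\eta$, for a constant $C$. Fixed-point numbers with $O(\log n)$ bits therefore suffice.

Each step uses $O(M^2)$ evaluations of $A$ and $B$. On vectors, an evaluation costs $O(n^2)$, or $O(n\rho)$ in rank $\rho$. When the $Y_r$ are matrices, it is a product of matrices of size $n|\mathcal S|$. ∎

### A.2 Time Integrals

**Lemma A.2.** *Fix $V\ge1$, and let $F$ be holomorphic on $\mathcal T^V$ and bounded there by a fixed power of $n$. For $0\le\tau\le\tau'\le T$, the integral of $F$ over $\{\tau\le t_1\le\dots\le t_V\le\tau'\}$ is within $n^{-c}$ of a weighted sum of its values at $O(\log^Vn)$ points of this simplex. The weights are nonnegative and have sum $O(1)$. The rule depends on $F$ only through its bound, and can be computed to sufficient precision in polylogarithmic time.*

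*Proof.* Substitute $t_a=\tau+(\tau'-\tau)\,\xi_a\xi_{a+1}\cdots\xi_V$, with $\xi\in[0,1]^V$. The Jacobian is a polynomial, bounded and nonnegative on the cube. In each variable separately, the new integrand is holomorphic and polynomially bounded on a fixed neighborhood of $[0,1]$.

On such a function, the Gauss–Legendre rule with $M$ nodes has error $n^{O(1)}\zeta^{-M}$, for a constant $\zeta>1$ [18, Theorem 19.3]. Its weights are positive and sum to one. Applying it to the $V$ variables in turn thus multiplies the error bound by at most $V$, and $M=O(\log n)$ suffices.

By Cauchy's estimate, the integrand has a polynomially bounded Lipschitz constant. Hence $O(\log n)$ bits of the nodes and weights suffice. They are obtained in polylogarithmic time from the roots of the Legendre polynomial of degree $M$. ∎
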